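# Sharpening Occam's quantum razor: stronger classical rivals and the size of the saving

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Wiesner, Rieper and Vedral showed that a quantum model stores less information than the ε-machine of a stationary process whenever the entropy $C_\mu$ of that machine exceeds the excess entropy $E$. Classical models can beat the ε-machine too, by keeping hidden random states or by serving many copies at once. We draw four stronger conclusions from $C_\mu>E$, for processes over a finite alphabet. First, if some hidden Markov generator has finite entropy, a quantum generator has less entropy than every classical one. Second, with finitely many causal states, exact quantum encodings of many copies need less input entropy per copy than collective classical encodings, even ones that are allowed a vanishing error. For first-order Markov chains this advantage holds at every time step. Third, no exact quantum model, collective or not, approaches $E$. Finally, with $N$ causal states and $\chi=C_\mu-E$, the saving over the ε-machine is at least $[(\chi-1)e^\chi+1]/N$ nats. For single-copy generators and $\chi\le\ln(N-1)$, this guarantee is optimal up to a factor $1+O(1/(1+\chi))$.

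## Introduction

To call a model the simplest is to compare it with its rivals, and the claim is only as strong as the rivals admitted. In computational mechanics the usual benchmark is the ε-machine. It has the least entropy among classical models whose state is a function of the observed past [2].

Consider a lamp that shows red or green, but occasionally goes dark and then returns in a random colour. An observer must distinguish three situations: red, green and dark. A simulator needs only two, since it can choose the next colour secretly as the lamp goes dark. A simulator of many lamps may economise further by correlating its secret choices across lamps. Neither device is quantum.

Gu et al. [1] proved that a quantum model has less entropy than a finite ε-machine, unless that machine already stores no more than the information shared by past and future. They asked whether some quantum model always attains this ideal. Better constructions followed [3–5], and these also beat the ε-machine of the time-reversed process [6]. The construction of [1] has been applied to general hidden Markov models [7,8]. Optimal quantum models have been identified for particular processes and found not to be ideal [9,10]. The quantum cost has also been bounded in terms of the excess entropy and the number of causal states [10].

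These comparisons leave a gap. Entropy measures memory when many copies are compressed together, and in that setting a classical simulator may also act collectively. We show that the condition found by Gu et al. gives a strict advantage in input entropy even against such simulators. We also extend the single-copy advantage to all classical generators, answer the question about ideal models, and determine how large a saving can be guaranteed.

## Results

**Setting.** Processes are stationary, with a finite alphabet $\Sigma$, past $\overleftarrow X=\dots X_{-2}X_{-1}$ and future $\overrightarrow X=X_0X_1\dots$. Logarithms are natural, and $H$ denotes both Shannon and von Neumann entropy. The causal state $S$ is the conditional law of the future given the past. We write $P_S$ when we regard it as a law. The statistical complexity is $C_\mu=H(S)$, which is infinite if $S$ is not discrete. The excess entropy is $E=I(\overleftarrow X:\overrightarrow X)$. When $C_\mu$ is finite, $C_\mu-E=H(S|\overrightarrow X)$.

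A *classical generator* has countably many states, a stationary distribution $\pi$, and probabilities $T^{(r)}_{jk}$ of emitting $r$ and moving from $j$ to $k$. Let $C_g$ be the infimum of $H(\pi)$ over the classical generators of the process [11].

A *quantum generator* consists of a state $\rho$ on a separable Hilbert space and a quantum instrument $\{\mathcal E_r\}_{r\in\Sigma}$ such that

$$\sum_r\mathcal E_r(\rho)=\rho,\qquad P(x_0\dots x_t)=\operatorname{Tr}\,\mathcal E_{x_t}\cdots\mathcal E_{x_0}(\rho).$$

Its memory has entropy $H(\rho)$ after every step. Let $C_Q$ be the infimum of this entropy. Then $E\le C_Q\le C_g\le C_\mu$. The theorem of [1] gives $C_Q<C_\mu$ for finite ε-machines with $C_\mu>E$.

**Hidden states can beat the standard quantum model.** The model of [1] stores the vectors

$$|\sigma_j\rangle=\sum_{r,k}\sqrt{T^{(r)}_{jk}}\,|r,k\rangle, \tag{1}$$

where $T$ describes the ε-machine. Suppose the lamp is dark with probability $t$ at each step. The spectrum of this model consists of the squared singular values of the matrix $\sqrt{P(x_{-1},x_0)}$. These are $\frac12\pm t+O(t^2)$ and $(\sqrt2-1)^2t^2+O(t^3)$, so the entropy is

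$$\ln2+2(\sqrt2-1)^2\,t^2\ln(1/t)+O(t^2).$$

For small $t$ the two-state classical simulator does better. A similar failure of square-root amplitudes appears in [12].

One can instead apply (1) to the best classical generator. Gmeiner [7] argued that this brings such a generator closer to the ideal without reaching it. Elliott [8] showed, however, that (1) saves nothing when the output and the new state determine the old state. We cover that case by quantising the time-reversed generator and reversing the result.

**Theorem 1.** *If $C_g<\infty$ and $C_\mu>E$, then $C_Q<C_g$.*

Neither ergodicity nor a finite number of causal states is assumed. The quantum generator may be infinite-dimensional. As with its classical rivals, its state given the past need not be pure.

**Collective models.** An *encoding of $n$ copies* maps the pasts of $n$ independent copies to a state of one memory, from which all $n$ futures are then produced. Its *input entropy* is the entropy of the average memory state. In a classical encoding the memory is a discrete random variable, and both stages may use private randomness. In a quantum encoding the futures come from a measurement.

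An encoding is *exact* if the futures have the correct conditional law. Its *error at horizon $\ell$* is the total variation error in the joint law of the $n$ causal states and the next $\ell$ outputs of all copies.

Suppose there are $N$ causal states, and let $P$ be the law of $(S,\overrightarrow X)$. The relevant classical benchmark is Wyner's common information [13],

$$C_W=\inf\ \mathbb E\,D(\mu\|P). \tag{2}$$

Here $D$ is relative entropy, and the infimum is over random product laws $\mu=a\otimes b$ with $\mathbb E\mu=P$. We have $C_W\le C_g$, and the inequality can be strict.

Theorem 1 does not settle this comparison, since its saving need not grow with the number of copies. We therefore use a different construction. We merge pairs of components of an optimal $\mu$ with very unequal weights, and store each merged pair coherently. The classical information saved then exceeds the quantum entropy added. This gives our main result.

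**Theorem 2.** *Suppose a process has finitely many causal states and $C_\mu>E$.*

*(a) There is $c<C_W$ such that, for all large $n$, an exact finite-dimensional quantum encoding of $n$ copies has input entropy at most $nc$.*

*(b) For each $c'<C_W$ there are $\ell$ and $\delta>0$ such that, for every $n$, every classical encoding of $n$ copies with error at most $\delta$ at horizon $\ell$ has input entropy at least $nc'$.*

*(c) For a first-order Markov chain, the encoding in (a) can be taken to be a quantum generator of the $n$ copies, so its entropy is at most $nc$ after every step.*

Part (b) is Wyner's converse, adapted to infinite futures. The quantum rate is a regularised entanglement of purification [14], and combining a classical codebook with quantum components is a known way to bound that quantity [15]. The new point is that the inequality in (a) is always strict.

**Quantum models are not ideal either.** Let $B(p,q)=\int\sqrt{dp\,dq}$ be the overlap of two laws. Draw a future, and then draw causal states $S$ and $S'$ independently from their conditional law given that future. Define

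$$\kappa=\mathbb E\,[1-B(P_S,P_{S'})].$$

This measures how much two explanations of the same future differ in their predictions.

**Theorem 3.** *Suppose $E<\infty$. Every exact quantum encoding or quantum generator of $n$ copies has entropy at least $n(E+\kappa/9)$. Moreover, $\kappa>0$ if and only if $C_\mu>E$.*

Ideal quantum models therefore exist only when the ε-machine is already ideal. This remains true in the limit of large dimension or many copies.

**The size of the saving.** Put $g(\chi)=(\chi-1)e^\chi+1$. Let $\Delta(N,\chi)$ be the infimum of $C_\mu-C_Q$ over all processes, on any finite alphabet, with $N$ causal states and $C_\mu-E\ge\chi$.

**Theorem 4.** *Every process with $N$ causal states has a quantum generator with one pure state per causal state and entropy at most $C_\mu-g(C_\mu-E)/N$. Conversely, there is an absolute constant $C$ such that, for $N\ge3$ and $0<\chi\le\ln(N-1)$,*

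$$\frac{g(\chi)}N\ \le\ \Delta(N,\chi)\ \le\ \Big(1+\frac{C}{1+\chi}\Big)\frac{g(\chi)}N .$$

The generator in the first statement is the q-machine of [3,4]. For equally likely causal states, its guarantee also follows from Eq. (23) of Sundar et al. [10]. The main work is the converse, which must cover mixed states and all dimensions.

The extremal example is the *list process*, with parameters $2\le K<N$. From state $j\in\{1,\dots,N\}$ it chooses a uniformly random $K$-element set $A\ni j$ and an independent uniform new state $k$, and it emits $(A,k)$. Here $C_\mu=\ln N$ and $E=\ln(N/K)$. We prove that

$$C_Q=\ln N-\frac KN\big(\ln K+O(1)\big), \tag{3}$$

uniformly in $K$ and $N$. At fixed $E$ this gives $C_Q/C_\mu\to1-e^{-E}$. Even the best quantum generator can thus waste an unbounded amount of information.

**The perturbed coin revisited.** The example of [1] is a coin that flips with probability $p$ at each step. Take $0<p<\frac12$ and write $h$ for the binary entropy. Wyner's formula [13] and a direct calculation give

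$$C_W=\ln2+h(p)-2h\Big(\tfrac{1-\sqrt{1-2p}}2\Big),\qquad \kappa=2p(1-p)\big(1-2\sqrt{p(1-p)}\big).$$

At $p=\frac14$ the ε-machine needs $0.693$ nats, and the quantum model of [1] needs $0.246$. Since $C_W=0.422$, about 60% of that saving is available to a collective classical simulator with vanishing error. The rest is not. Theorem 3 shows that no exact quantum simulator goes below $0.136$ nats per coin, whereas $E=0.131$.

## Discussion

For a process with finitely many causal states there are two possibilities. Either its ε-machine is ideal, or the optimal quantum cost lies strictly between the excess entropy and the optimal classical cost. This holds both for single-copy generators and for the input entropy of collective encodings. The advantage found in [1] is therefore not an artefact of restricting the classical rival. The residual waste is also not an artefact of one quantum construction.

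Some questions remain. The gaps in Theorems 1 and 2 are not quantified. The list process has a large alphabet, so a better guarantee than Theorem 4 may hold for a fixed alphabet. Beyond first-order chains, Theorem 2 controls the input entropy only. We do not know whether collective quantum generators always keep their advantage when memory is charged at every step.

## Methods

We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. The Hellinger distance $d(p,q)=\|\sqrt p-\sqrt q\|$ does not increase on taking marginals, and it satisfies

$$d(p,q)^2=2-2B(p,q)\le-2\ln B(p,q)\le D(p\|q).$$

A mixture $\rho=\sum_j\pi_j|\sigma_j\rangle\langle\sigma_j|$ of unit vectors has the same nonzero spectrum as the matrix $G_{jk}=\sqrt{\pi_j\pi_k}\langle\sigma_j|\sigma_k\rangle$. When $H(\pi)<\infty$, it follows that

$$H(\pi)-H(\rho)=D(G\|\operatorname{diag}\pi). \tag{4}$$

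### Proof of Theorem 1

**1.** *The infimum $C_g$ is attained* (compare [11]).

**Proof.** Take generators whose entropies tend to $C_g$, and number the states of each by decreasing probability. Then $\pi_j\le1/j$, so $\sum_{j>m}\pi_j\le H(\pi)/\ln m$. The laws $\pi_jT^{(r)}_{jk}$ are therefore tight, and a subsequence converges in total variation.

The limit has equal marginals in $j$ and $k$, so it defines a stationary generator. By Fatou's lemma its entropy is at most $C_g$, and it gives each word $w$ probability at most $P(w)$. Summing over words of a fixed length forces equality. ∎

**2.** *$C_g$ and $C_Q$ are invariant under time reversal.*

**Proof.** For $C_g$, reverse the stationary Markov chain. For $C_Q$ we use the standard reversal of a quantum operation [16]. Let $K_{r,i}$ be Kraus operators of $\mathcal E_r$, and set

$$\tilde K_{r,i}\,\rho^{1/2}=\rho^{1/2}K_{r,i}^\dagger .$$

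Stationarity gives $\sum_{r,i}\|\rho^{1/2}K^\dagger_{r,i}v\|^2=\|\rho^{1/2}v\|^2$ for every $v$. Hence the $\tilde K_{r,i}$ are well defined and form an instrument on the support of $\rho$. This instrument preserves $\rho$, because $\sum K_{r,i}^\dagger K_{r,i}=1$. Finally, $\tilde K_t\cdots\tilde K_1\rho^{1/2}$ is the adjoint of $K_1\cdots K_t\rho^{1/2}$, so word probabilities are reversed. ∎

Fix an optimal classical generator, and let $W_t$ be its state just before it emits $X_t$.

**3.** *If $C_Q=C_g$, then $(X_0,W_1)$ determines $W_0$, and $(W_0,X_0)$ determines $W_1$.*

**Proof.** Form the vectors (1) for this generator. Measuring $|r,k\rangle$, emitting $r$ and preparing $|\sigma_k\rangle$ defines a quantum generator [1,8]. By (4), its entropy is below $C_g$ unless the vectors are orthogonal. Orthogonality is the first claim. The second follows by applying the first to the reversed process and using observation 2. ∎

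**4.** *If $(W_0,X_0)$ determines $W_1$, then $W_0$ is the causal state.*

**Proof.** Two states with the same future law have the same output probabilities. Their successors under any output again have the same future law. Merging such states would lower the entropy, so distinct states have distinct future laws.

Write $Y=X_0\dots X_{m-1}$. The hypothesis gives $H(Y|W_0)=mH(X_0|W_0)$, which differs from $H(Y)$ by at most $C_g$. Thus $H(X_0|W_0)$ is the entropy rate, and $H(Y|W_0)=H(Y|\overleftarrow X)$. Past and future are independent given $W_0$, so $I(W_0:Y|\overleftarrow X)=0$ for all $m$. Therefore $P(\overrightarrow X|W_0)=P(\overrightarrow X|\overleftarrow X)$ almost surely. ∎

Suppose $C_Q=C_g$. By observations 3 and 4, $W_0$ is the causal state. By the same observations in reversed time, it is also a function of the future. Then $E\ge H(W_0)=C_\mu$, contrary to hypothesis. Theorem 1 follows.

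### Proof of Theorem 2

Let $\Omega$ be the set of product laws on $\{1,\dots,N\}\times\Sigma^{\mathbb N}$. It is compact and metrisable in the weak topology. Let $H_\ell(\mu)$ be the entropy of $(S,X_0,\dots,X_{\ell-1})$ under $\mu$, which is continuous in $\mu$. If a measure $\xi$ on $\Omega$ has mean $P$, monotone convergence gives

$$\int D(\mu\|P)\,d\xi=\sup_\ell\Big[H_\ell(P)-\int H_\ell\,d\xi\Big]. \tag{5}$$

The right side is lower semicontinuous in $\xi$, so the infimum (2) is attained. It is at most $\ln N$.

**1.** *Part (b) holds.*

**Proof.** Otherwise there is a sequence of classical encodings, with horizons tending to infinity and errors tending to zero, whose memories $W$ satisfy $H(W)<nc'$. The number $n$ may vary along the sequence.

Choose a copy $i$ uniformly. Given $W$ and $i$, the causal state and simulated future of that copy have a product law. This defines a measure $\xi'$ on $\Omega$. Along a subsequence, $\xi'$ converges to a measure $\xi$ with mean $P$.

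Fix $\ell$, and let $Z_i$ consist of the causal state and first $\ell$ simulated outputs of copy $i$. By continuity of entropy on an alphabet of size $(N|\Sigma|^\ell)^n$,

$$\frac{H(W)}n\ge\frac{H(Z_1\dots Z_n)-\sum_iH(Z_i|W)}n\ge H_\ell(P)-o(1)-\int H_\ell\,d\xi' .$$

Taking the limit and using (5) gives $c'\ge C_W$, a contradiction. ∎

For any law $\nu$ of $(S,\overrightarrow X)$, regard $\sqrt\nu$ as a unit vector in $\mathbb C^N\otimes L^2$, using densities with respect to a dominating measure. Let $s(\nu)$ be its entanglement entropy. This vanishes on product laws and is additive over independent copies.

If $\sqrt\nu$ lies within squared distance $\lambda\le1$ of a product vector, its largest Schmidt weight is at least $1-\lambda$. Hence

$$s(\nu)\le\lambda\ln(eN/\lambda). \tag{6}$$

Call a pair $\mu_1=a_1\otimes b_1$, $\mu_2=a_2\otimes b_2$ *mergeable* if $\mu_1\ne\mu_2$ and $B(a_1,a_2)+B(b_1,b_2)>0$. For $0<t<1$ put

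$$\nu=(1-t)\mu_1+t\mu_2,\qquad J=(1-t)D(\mu_1\|\nu)+tD(\mu_2\|\nu).$$

**2.** *For a mergeable pair, $s(\nu)<J$ for all sufficiently small $t$.*

**Proof.** Let $r=t\,d\mu_2/d\nu\in[0,1]$. We distinguish two cases.

*Case $\mu_2\ll\mu_1$.* Let $f=d\mu_2/d\mu_1$, so that $r=tf/(1-t+tf)$. Write $\mathbb E_2$ for expectation under $\mu_2$. As $t\to0$, we have $r\to0$ pointwise and hence $\mathbb E_2r\to0$. Also

$$\big\|\sqrt\nu-\sqrt{(1-t)\mu_1}\big\|^2=\int(1-\sqrt{1-r})^2d\nu\le\int r^2d\nu=t\,\mathbb E_2r. \tag{7}$$

By (6), and because $\mathbb E_2[r\ln r]\to0$,

$$s(\nu)/t\le(\mathbb E_2r)\ln(1/t)+o(1)=\mathbb E_2[r\ln(r/t)]+o(1).$$

On the other hand, $J/t\ge D(\mu_2\|\nu)=\mathbb E_2\ln(r/t)$. Therefore

$$(J-s(\nu))/t\ge\mathbb E_2[(1-r)\ln(r/t)]-o(1).$$

The integrand tends to $\ln f$. It is bounded below by $\min(\ln f,0)$, which is $\mu_2$-integrable. By Fatou's lemma the lower limit is at least $D(\mu_2\|\mu_1)>0$.

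*Case $\mu_2\not\ll\mu_1$.* Let $\mu_2^\perp$, $a_2^\perp$ and $b_2^\perp$ be the singular parts relative to $\mu_1$, $a_1$ and $b_1$. Put $\alpha=\sqrt{a_1}$, $\beta=\sqrt{b_1}$, $\zeta=\sqrt{\mu_2^\perp}$ and $\theta=\|\zeta\|^2>0$. Applying the estimate (7) off the singular set gives

$$\sqrt\nu=\alpha\otimes\beta+\sqrt t\,\zeta+o(\sqrt t).$$

Decompose $\zeta=\alpha'\otimes\beta+\alpha\otimes\beta'+\zeta'$ orthogonally, with $\zeta'\in\alpha^\perp\otimes\beta^\perp$. Partial inner products give

$$\alpha'=B(b_1,b_2)\sqrt{a_2^\perp},\qquad\beta'=B(a_1,a_2)\sqrt{b_2^\perp}.$$

These cannot both vanish. At least one singular part is nonzero, say $b_2^\perp$. Then $\beta'=0$ forces $B(a_1,a_2)=0$ and so $a_2^\perp=a_2$. Now $\alpha'=0$ would force $B(b_1,b_2)=0$, contradicting mergeability. The other case is symmetric. Thus $\|\zeta'\|^2<\theta$.

Apply (6) with the product vector $(\alpha+\sqrt t\alpha')\otimes(\beta+\sqrt t\beta')$. This gives

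$$s(\nu)\le(\|\zeta'\|^2+o(1))\,t\ln(1/t).$$

The singular set has probability $\theta$ under $\mu_2$ and $t\theta$ under $\nu$. Data processing then gives $J\ge t[\theta\ln(1/t)-1]$, which is larger for small $t$. ∎

**3.** *There is a random law $\nu$ with mean $P$ and $\mathbb E[D(\nu\|P)+s(\nu)]<C_W$.*

**Proof.** Let $\xi$ attain (2). We first show that mergeable pairs have positive $\xi\otimes\xi$ measure. Suppose not. For each $j$, the set $\{a\otimes b:a(j)>0\}$ has positive measure, and almost all pairs in it are equal. So $\xi$ restricted to this set is a single atom, whose second factor must be $P_j$. Distinct causal states have distinct laws $P_j$, and hence distinct atoms. These atoms are not mergeable, so the $P_j$ are mutually singular. Then $H(S|\overrightarrow X)=0$, contradicting $C_\mu>E$.

The functions $s$ and $J$ are measurable, being limits of their finite-horizon versions. By observation 2 and countable additivity, there is a rational $t$ for which the set $\mathcal G$ of pairs with $s(\nu)<J$ has positive measure.

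Draw $(\mu_1,\mu_2)$ from $\xi\otimes\xi$. On $\mathcal G$, output the mixture $(1-t)\mu_1+t\mu_2$. Off $\mathcal G$, output $\mu_1$ with probability $1-t$ and $\mu_2$ otherwise. The output has mean $P$. For the mixture $\nu$ we have

$$(1-t)D(\mu_1\|P)+tD(\mu_2\|P)=D(\nu\|P)+J.$$

The expected cost is therefore $C_W-\int_{\mathcal G}(J-s)\,d(\xi\otimes\xi)<C_W$. ∎

**4.** *Let $\nu$ be as in observation 3, and let $c>\mathbb E[D(\nu\|P)+s(\nu)]$. For all large $n$ there is an exact finite-dimensional quantum encoding with entropy at most $nc$.*

**Proof.** Fix $\eta>0$ and put $M=\lceil\exp(n\,\mathbb ED(\nu\|P)+n\eta)\rceil$. Draw independent copies $\nu_{m,i}$ of $\nu$, for $m\le M$ and $i\le n$. Let $f_m$ be the density of $\bigotimes_i\nu_{m,i}$ relative to $P^{\otimes n}$, and let $f=M^{-1}\sum_mf_m$.

The soft covering lemma [13,17] states that $\mathbb E\int|f-1|\,dP^{\otimes n}\to0$. Together with the law of large numbers, it lets us fix choices such that

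$$\int|f-1|\,dP^{\otimes n}\to0,\qquad \frac1M\sum_{m,i}s(\nu_{m,i})\le n\,\mathbb Es(\nu)+n\eta .$$

Write $\mathbf j$ for the $n$ causal states and $\mathbf y$ for the $n$ futures. Let $p(\mathbf j,\mathbf y)$ be the density of $P^{\otimes n}$ relative to counting measure times the law of $\mathbf y$. Define bipartite unit vectors

$$\tilde\Psi(\mathbf j,m;\mathbf y,m')=\delta_{mm'}\sqrt{\frac{pf_m}{M}},\qquad\Psi(\mathbf j,m;\mathbf y,m')=\delta_{mm'}\sqrt{\frac{pf_m}{Mf}},$$

where $f_m/f$ is set to $1$ if $f=0$.

The entanglement entropy of $\tilde\Psi$ is $\ln M+M^{-1}\sum_{m,i}s(\nu_{m,i})$. The overlap of the two vectors is $\int\sqrt f\,dP^{\otimes n}$, which tends to $1$. Their first subsystem has dimension $N^nM=e^{O(n)}$. By Fannes' inequality their entanglement entropies differ by $o(n)$. For small $\eta$ and large $n$, the entropy of $\Psi$ is thus at most $nc$.

Measuring $\mathbf j$ and $\mathbf y$ on $\Psi$ gives exactly $P^{\otimes n}$. Encode $\mathbf j$ as the corresponding conditional state $\rho_{\mathbf j}$ of the second subsystem, and decode by measuring $\mathbf y$. This encoding is exact. Its average state is the reduced state of $\Psi$, which has rank at most $N^nM$. ∎

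Observations 3 and 4 prove (a). For a first-order chain, the next output of each copy determines its new causal state. Measure these outputs, emit them, and prepare the corresponding state $\rho_{\mathbf j'}$. This is a quantum generator with the same average state, which proves (c).

### Proof of Theorem 3

We use the universal recovery theorem [18], which holds on separable Hilbert spaces. For a state $\rho$ and a channel $\mathcal N$, there is a channel $\mathcal R$ such that every $\sigma$ with $D(\sigma\|\rho)<\infty$ satisfies

$$D(\sigma\|\rho)-D(\mathcal N\sigma\|\mathcal N\rho)\ge-2\ln F(\sigma,\mathcal R\mathcal N\sigma). \tag{8}$$

Let the memory $\mathsf M$ have average state $\rho$. We may assume $H(\rho)<\infty$. Fix $\ell$, and let $U_i$ and $Y_i$ be the last and next $\ell$ outputs of copy $i$. Put

$$E_\ell=I(U_i:Y_i),\qquad\gamma=H(\rho)/n-E_\ell .$$

Let $\mathsf R$ purify $\rho$. We evaluate $I(Y_i:\mathsf R)$ after the outputs have been produced from $\mathsf M$.

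**1.** *For some $i$, the numbers $\gamma_1=I(U_i:\mathsf M)-E_\ell$ and $\gamma_2=I(Y_i:\mathsf R)-E_\ell$ satisfy $2\gamma_1+\gamma_2\le3\gamma$.*

**Proof.** The $U_i$ are classical and independent, so

$$\sum_iI(U_i:\mathsf M)\le I(U_1\dots U_n:\mathsf M)\le H(\rho).$$

Likewise $\sum_iI(Y_i:\mathsf R)\le H(\rho)$. Now average over $i$. ∎

Fix this $i$ and drop it from the notation. Let $P(u,y)$ be the law of $(U,Y)$.

**2.** *There are laws $R(\cdot|z)$ on $\Sigma^\ell$ such that*

$$\sum_{u,z}P(u,z)\,d\big(P(\cdot|u),R(\cdot|z)\big)^2\le9\gamma.$$

**Proof.** Let $\rho_u$ be the memory state given $U=u$, and let $\{\Lambda_y\}$ be the measurement that produces $Y$. Apply (8) to this measurement, and let $\tau_z$ be the state recovered from outcome $z$. Averaging over $u$ gives

$$-2\sum_uP(u)\ln F_u\le\gamma_1,\qquad F_u=F\Big(\rho_u,\sum_zP(z|u)\tau_z\Big).$$

By Uhlmann's theorem, $\rho_u$ has an extension with fidelity $F_u$ to $\sum_zP(z|u)\tau_z\otimes|z\rangle\langle z|$. Measuring $z$ on this extension splits $\rho_u$ into positive operators $\rho_{u,z}$. Define

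$$\omega(u,z,y)=P(u)\operatorname{Tr}(\rho_{u,z}\Lambda_y),\qquad R(y|z)=\operatorname{Tr}(\tau_z\Lambda_y).$$

Measurement does not decrease fidelity, so $\omega$ is within Hellinger distance $\sqrt{\gamma_1}$ of $P(u,z)R(y|z)$. In particular, its marginal $\omega(u,z)$ is within $\sqrt{\gamma_1}$ of $P(u,z)$.

The operators $P(u)\rho_{u,z}$ sum to $\rho$, so this ensemble can be prepared by measuring $\mathsf R$. Hence $I_\omega(UZ:Y)\le I(Y:\mathsf R)$. Since $\omega(u,y)=P(u,y)$, the chain rule gives $I_\omega(Z:Y|U)\le\gamma_2$. Thus $\omega$ is within $\sqrt{\gamma_2}$ of $\omega(u,z)P(y|u)$.

By the triangle inequality, the squared distance between $P(u,z)R(y|z)$ and $P(u,z)P(y|u)$ is at most

$$(2\sqrt{\gamma_1}+\sqrt{\gamma_2})^2\le3(2\gamma_1+\gamma_2)\le9\gamma.\qquad∎$$

Now fix $k\le\ell$, and let $\phi_\ell$ be the random vector $\big(\sqrt{P(w|U)}\big)_{w\in\Sigma^k}$. By observation 2, its squared $L^2$ distance from the functions of the future is at most $9\gamma$.

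As $\ell\to\infty$ we have $E_\ell\to E$. By martingale convergence, $\phi_\ell$ tends in $L^2$ to $\phi(S)=\big(\sqrt{P_S(w)}\big)_{w\in\Sigma^k}$. The squared distance of $\phi(S)$ from the functions of the future is its mean conditional variance, so

$$\tfrac12\,\mathbb E\|\phi(S)-\phi(S')\|^2\le9\,[H(\rho)/n-E].$$

The left side increases to $\kappa$ as $k\to\infty$, which proves the bound.

Finally, $\kappa=0$ exactly when $S=S'$ almost surely, that is, when $S$ is a function of the future. In that case $E\ge H(S)=C_\mu$. Conversely, $C_\mu=E<\infty$ gives $H(S|\overrightarrow X)=0$. Theorem 3 follows.

### Proof of Theorem 4

**1.** *The q-machine saves at least $g(C_\mu-E)/N$.*

**Proof.** Take $|\sigma_j\rangle=\sqrt{P_j}$, so that $\langle\sigma_j|\sigma_k\rangle=B(P_j,P_k)$. Let $j\cdot r$ be the causal state that follows $j$ on output $r$. The map

$$|\sigma_j\rangle\mapsto\sum_r\sqrt{P(r|j)}\,|r\rangle|\sigma_{j\cdot r}\rangle$$

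preserves inner products, so it defines a quantum generator [4]. The matrix in (4) is $G_{jk}=\mathbb E\sqrt{P(j|\overrightarrow X)P(k|\overrightarrow X)}$.

Let $v=N^{-1/2}(1,\dots,1)$. Rényi entropy of order $\frac12$ is at least Shannon entropy, so Jensen's inequality gives

$$x:=N\langle v|G|v\rangle=\mathbb E\Big(\sum_j\sqrt{P(j|\overrightarrow X)}\Big)^2\ge e^{H(S|\overrightarrow X)} .$$

Also $\langle v|\operatorname{diag}\pi|v\rangle=1/N$. Measuring the projector onto $v$ in (4) therefore yields

$$C_\mu-H(\rho)\ge\frac xN\ln x+\frac{N-x}N\ln\frac{N-x}{N-1}\ge\frac{x\ln x-x+1}N=\frac{g(\ln x)}N .$$

The claim follows because $g$ is increasing on $[0,\infty)$. ∎

The converse needs a sampling estimate that is independent of dimension. We use Gaussian rank reduction as in [19], and symmetrisation and decoupling as in the study of random submatrices [20].

**2.** *Let $V_j$, for $j$ in a finite set $U$, be Hilbert–Schmidt operators with a common domain. Let $A$ be a uniform $k$-element subset of $U$, let $p=k/|U|$, and let $m\ge1$ be an integer. There is $\eta=\eta(A)\ge0$ with $\mathbb E\eta^2\le19\,mp\sum_j\|V_j\|_2^2$ such that, simultaneously for all Hilbert–Schmidt operators $Z$ into that domain,*

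$$\sum_{j\in A}\|V_jZ\|_2\le\sqrt{1+1/m}\,\Big(p\sum_{j\in U}\|V_jZ\|_2+\eta\|Z\|_2\Big).$$

**Proof.** Let $\mathcal Z$ be the unit Hilbert–Schmidt ball of operators with $m$ columns, and define

$$\eta=\sup_{Z\in\mathcal Z}\Big[\sum_{j\in A}\|V_jZ\|_2-p\sum_{j\in U}\|V_jZ\|_2\Big].$$

Generate $A$ by drawing $j_1,\dots,j_k$ independently and uniformly, and completing their set at random. Given $A$, each of its elements has expected multiplicity one. By Jensen's inequality, replacing the sum over $A$ by the sum over the $j_i$ can only increase $\mathbb E\eta^2$. Symmetrisation, followed by replacing random signs by standard Gaussians $g_i$, gives

$$\mathbb E\eta^2\le2\pi\,\mathbb E\Gamma^2,\qquad\Gamma=\sup_{Z\in\mathcal Z}\sum_ig_i\|V_{j_i}Z\|_2 .$$

Condition on the $j_i$, and put $v^2=\sum_i\|V_{j_i}\|_2^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Gamma\le v^2$.

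Compare the process defining $\Gamma$ with $\sum_i\operatorname{Re}\operatorname{Tr}(G_i^\dagger V_{j_i}Z)$, where the entries of the $G_i$ have independent standard Gaussian real and imaginary parts. The increments of the latter process are at least as large. The Sudakov–Fernique inequality [21] then gives

$$\mathbb E\Gamma\le\mathbb E\Big\|\sum_iV_{j_i}^\dagger G_i\Big\|_2\le\sqrt{2m}\,v.$$

Since $2\pi(2m+1)\le19m$, the bound on $\mathbb E\eta^2$ follows.

For general $Z$, let $G$ have $m$ columns and independent complex Gaussian entries of variance $1/m$. For any Hilbert–Schmidt $Y$, the variable $\|YG\|_2^2$ has mean $\|Y\|_2^2$ and variance at most $\|Y\|_2^4/m$. The moment inequality $\mathbb Ex\ge(\mathbb Ex^2)^{3/2}/(\mathbb Ex^4)^{1/2}$, valid for $x\ge0$, gives

$$\|Y\|_2/\sqrt{1+1/m}\le\mathbb E\|YG\|_2\le\|Y\|_2 .$$

Apply the definition of $\eta$ to $ZG$, using homogeneity, and average over $G$. ∎

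Now take any quantum generator of the list process, and put $q=K/N$. Below, $C$ denotes absolute constants that may change between occurrences. Define

$$\rho_j=\sum_A\mathcal E_{(A,j)}(\rho),\qquad\Lambda_A=\sum_k\mathcal E_{(A,k)}^\dagger(1).$$

Then $\sum_j\rho_j=\rho$ and $\operatorname{Tr}\rho_j=1/N$. Moreover, $\operatorname{Tr}\rho_j\Lambda_A$ equals $1/\big(K\binom NK\big)$ if $j\in A$, and zero otherwise.

Let $R$ be the column operator with blocks $\sqrt{\rho_j}$. Let $\Pi_j$ project onto block $j$, and write $\Pi_J=\sum_{j\in J}\Pi_j$. The state $\omega=RR^\dagger$ has the same nonzero eigenvalues $\lambda$ as $\rho=R^\dagger R$. Put $\Phi_A=\binom NK^{1/2}R\sqrt{\Lambda_A}$. For uniform $A$,

$$\omega=\mathbb E\,\Phi_A\Phi_A^\dagger,\qquad\|\Pi_j\Phi_A\|_2^2=\frac{\mathbf 1[j\in A]}K,\qquad\Pi_j\omega\Pi_j\le\frac{\Pi_j}N .$$

Let $L$ be self-adjoint and Hilbert–Schmidt, and let $J$ be a uniform subset of $A$ of fixed size. By duality,

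$$\|L\Pi_J\Phi_A\|_2\le K^{-1/2}\sup_{\|Z\|_2\le1}\sum_{j\in J}\|\Pi_jLZ\|_2.$$

Apply observation 2 with $V_j=\Pi_jL$, noting that $\sum_j\|\Pi_jLZ\|_2\le\sqrt N\|L\|$. We obtain

$$\big(\mathbb E\|L\Pi_J\Phi_A\|_2^2\big)^{1/2}\le\sqrt{1+1/m}\,\Big(\sqrt q\,\|L\|+\sqrt{19m/N}\,\|L\|_2\Big). \tag{9}$$

We now bound $\ln N-H(\rho)=\sum\lambda\ln(N\lambda)$ in two parts.

**3.** *For an absolute constant $u_0$, the eigenvalues above $u_0/N$ have total weight at most $Cq$, and they contribute at most $q\ln K+Cq$.*

**Proof.** Let $\Theta_u$ project onto the eigenvalues above $u/N$, and let $w(u)=\operatorname{Tr}\omega\Theta_u$. Then $\|\Theta_u\|_2^2\le Nw(u)/u$. Equation (9), with $L=\Theta_u$ and $J=A$, gives

$$\sqrt{w(u)}\le\sqrt{1+1/m}\,\Big(\sqrt q+\sqrt{19m\,w(u)/u}\Big).$$

Take $m=\lceil u^{1/3}\rceil$. For a sufficiently large $u_0$ and all $u\ge u_0$, this yields $w(u)\le q(1+Cu^{-1/3})$. If $w(u)>0$, then $w(u)>u/N$, so such $u$ are at most $CK$. The contribution is therefore

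$$w(u_0)\ln u_0+\int_{u_0}^\infty w(u)\frac{du}u\le q\ln K+Cq.\qquad∎$$

**4.** *The remaining eigenvalues contribute at most $Cq$.*

**Proof.** Put

$$L_1=N\omega(1-\Theta_{u_0}),\qquad L=L_1-\sum_j\Pi_jL_1\Pi_j,\qquad z=\operatorname{Tr}\omega L.$$

Then $\|L\|\le u_0$. Since $\ln x\le x-1$ and $\Pi_j\omega\Pi_j\le\Pi_j/N$, the contribution is at most

$$\operatorname{Tr}\omega L_1-\operatorname{Tr}L_1/N\le z.$$

By observation 3,

$$\|L\|_2^2=\operatorname{Tr}L_1L=N(z-\operatorname{Tr}\omega\Theta_{u_0}L)\le N(z+Cq). \tag{10}$$

Split $A$ at random into sets $I$ and $J$ of sizes $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$. Every ordered pair of distinct elements lands in $I\times J$ with the same probability, which is at least $\frac14$. The diagonal blocks of $L$ vanish, so

$$|z|\le4\,\big|\mathbb E\operatorname{Tr}\Phi_A^\dagger\Pi_IL\Pi_J\Phi_A\big|\le\frac4{\sqrt K}\,\mathbb E\sum_{j\in I}\|\Pi_jL\Pi_J\Phi_A\|_2 .$$

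Given $J$, the set $I$ is a uniform subset of the complement of $J$, of density at most $q$. Apply observation 2 with $m=1$, $V_j=\Pi_jL\Pi_J$ and $Z=\Phi_A$. The dependence of $Z$ on $I$ is harmless, because that observation holds for all $Z$ simultaneously. Using $\mathbb E\|L\Pi_J\|_2^2\le q\|L\|_2^2$ and then (9),

$$|z|\le\frac C{\sqrt K}\Big(q\sqrt N\,\mathbb E\|L\Pi_J\Phi_A\|_2+q\|L\|_2\Big)\le Cq+C\sqrt{q/N}\,\|L\|_2 .$$

With (10) this gives $z\le Cq+C\sqrt{q(z+Cq)}$, and hence $z\le Cq$. ∎

Observations 1, 3 and 4 prove (3). Observation 1 also gives the first statement of the theorem and the lower bound on $\Delta$.

For the upper bound when $\chi\ge\ln2$, take $K=\lceil e^\chi\rceil\le N-1$. Then (3) gives

$$N\Delta\le(\chi+C)e^\chi\le g(\chi)+Ce^\chi.$$

In this range $e^\chi\le Cg(\chi)/(1+\chi)$, as required.

For $\chi<\ln2$, put $t=\chi/\ln2$ and modify the list process. From state $j$, let the list be a uniform pair containing $j$ with probability $t$, and $\{j\}$ otherwise. Then $C_\mu-E=\chi$, and $B(P_j,P_k)=t/(N-1)$ for $j\ne k$. As in [22], the normalised conditional memory states satisfy

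$$\operatorname{Tr}\hat\rho_j\hat\rho_k\le F(\hat\rho_j,\hat\rho_k)^2\le B(P_j,P_k)^2.$$

Therefore

$$H(\rho)\ge-\ln\operatorname{Tr}\rho^2\ge\ln N-\frac{t^2}{N-1}.$$

Since $g(\chi)\ge\chi^2/2$, we obtain $\Delta\le Cg(\chi)/N$. Theorem 4 follows.
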